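# ON THE STAHEL–DONOHO ESTIMATOR BASED ON THE SHORTEST HALF

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit theory of the Stahel–Donoho estimator requires a $\sqrt n$-consistent location estimator for the projected data. We study the version built from the midpoint of the shortest half, whose rate is only $n^{1/3}$. We assume a smooth unimodal elliptical density with exponentially bounded tails, and a smooth weight function that is constant at the highest depths. The estimator is then shown to be $\sqrt n$-consistent and asymptotically normal, with an explicit covariance matrix, in every dimension $d\ge4$. Thus weighting by projection depth, unlike weighting by Mahalanobis distance, can improve the rate of the initial estimator. For $d=2$ and $d=3$ the rate still exceeds $n^{1/3}$. For $d=2$ and a nonconstant monotone weight, however, the mean squared error is not $O(1/n)$.

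## 1. Introduction

The estimator of Stahel (1981) and Donoho (1982) weights each observation by its outlyingness in the least favorable one-dimensional projection. The univariate location and scale estimators used to measure outlyingness are left to the user. Maronna and Yohai (1995) proved $\sqrt n$-consistency, and Zuo, Cui and He (2004) obtained the limiting normal distribution within a general theory of depth-weighted means. The theory was extended to scatter by Zuo and Cui (2005) and to trimmed means by Zuo (2006). All these results start from univariate estimators that are $\sqrt n$-consistent uniformly over directions.

This excludes a standard choice. The midpoint of the shortest half is the least median of squares estimator of location [Rousseeuw (1984)], and Rousseeuw and van Zomeren (1990) used it to measure outlyingness in projections. Its rate is $n^{1/3}$ [Kim and Pollard (1990)]. Does the Stahel–Donoho estimator inherit this rate? The literature on reweighting suggests that it should. He and Portnoy (1992) showed that reweighted least squares converges no faster than its initial estimator, and Lopuhaä (1999) proved the same for multivariate means weighted by robust Mahalanobis distances. Familiar remedies change the estimator, for instance by an $M$-estimation step [Davies (1992)] or by averaging over disjoint subsamples [Shi, Lu and Song (2018) and Banerjee, Durot and Sen (2019)].

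We show that the Stahel–Donoho estimator needs no such remedy. For smooth weights that are constant at the highest depths, and at smooth light-tailed unimodal elliptical models, it is asymptotically linear at rate $\sqrt n$ when $d\ge4$. It converges faster than $n^{1/3}$ for every $d\ge2$.

The errors made in different directions cancel, but this does not follow from a limit theorem for averages of projection estimators. Outlyingness is a supremum, so each weight involves the shortest half in a direction selected by the errors themselves. The linear representation of the depth process on which Zuo, Cui and He (2004) rely is not available. We linearize the weighted mean directly.

Section 2 states the asymptotic results and outlines the argument. Section 3 examines the limiting covariance and the efficiency at the normal model, and Section 4 describes what remains open. The proofs of the theorems are in the Appendix.

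## 2. Asymptotics of the estimator

Let $X_1,\dots,X_n$ be a random sample in $\mathbb R^d$, with $d\ge2$ fixed, and let $h=n/2+O(1)$ be an integer. For a unit vector $u$, a *shortest half* is an interval of minimal length containing at least $h$ of the numbers $u'X_i$. Let $\sigma_n(u)$ be half its length and $\mu_n(u)$ its midpoint. If there are several shortest halves, their midpoints are averaged. Define

$$O_n(x)=\sup_{\|u\|=1}\frac{|u'x-\mu_n(u)|}{\sigma_n(u)},\qquad PD_n(x)=\frac1{1+O_n(x)},$$

and

$$L_n=\frac{\sum_i X_i\,W(PD_n(X_i))}{\sum_i W(PD_n(X_i))}.\tag{2.1}$$

If the denominator vanishes, $L_n$ is taken to be the sample mean. The estimator is affine equivariant.

### 2.1. Rates and asymptotic normality

We use two conditions.

**(A1)** $X_i=\theta+\Sigma_0^{1/2}Z_i$ with $\Sigma_0$ positive definite. The density $f$ of $Z_i$ is a positive, strictly decreasing function of $\|z\|$. It satisfies $f(z)\le Ce^{-c\|z\|}$ for some $c,C>0$, and $\log f$ has bounded continuous second derivatives.

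**(A2)** $W\ge0$ is not identically zero, has a Lipschitz derivative on $[0,1]$ and is constant in a neighborhood of $1$.

REMARK 2.1. Condition (A1) holds for the normal distribution and for finite scale mixtures of normals. Condition (A2) holds for the weight function proposed in Section 3.1 of Zuo, Cui and He (2004), with its tuning constants fixed.

Let $p$ be the density of one coordinate of $Z=Z_1$, and let $q$ be its upper quartile. Under (A1), $p'(t)<0$ for $t>0$. Put $w(t)=W(1/(1+t))$, $R=\|Z\|$ and

$$c_1=Ew(R/q)>0,\qquad c_2=-E\{(R/q)\,w'(R/q)\}.$$

Let

$$\pi_d(t)=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}(1-t^2)^{(d-3)/2}I(|t|<1)$$

be the density of one coordinate of a uniform unit vector, and define

$$K(z)=\frac{z}{c_1}\left\{w\Big(\frac{\|z\|}{q}\Big)+\frac{c_2\,q}{|p'(q)|\,\|z\|^3}\,\pi_d\Big(\frac q{\|z\|}\Big)\right\}.\tag{2.2}$$

**THEOREM 2.1.** *Assume* (A1), (A2) *and $d\ge4$. Then*

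$$L_n-\theta=\Sigma_0^{1/2}\,\frac1n\sum_{i=1}^nK(Z_i)+o_p(n^{-1/2}).$$

*Consequently,*

$$\sqrt n(L_n-\theta)\xrightarrow{d}N\big(0,\;d^{-1}E\|K(Z)\|^2\,\Sigma_0\big).$$

**THEOREM 2.2.** *Assume* (A1) *and* (A2).

1. *For some constant $C$, $L_n-\theta=O_p(n^{-3/8}\log^Cn)$ if $d=2$, and $L_n-\theta=O_p(n^{-5/12}\log^Cn)$ if $d=3$.*
2. *If $d=2$ and $c_2\ne0$, then $nE\|L_n-\theta\|^2\to\infty$.*

The condition $c_2\neq0$ holds for every nonconstant monotone $W$.

### 2.2. Outline of the argument

Take $\theta=0$ and $\Sigma_0=I$, and put

$$Y(x)=O_n(x)-\|x\|/q,\qquad g(x)=x\,w'(\|x\|/q).$$

A Taylor expansion reduces the problem to $T=n^{-1}\sum_i g(X_i)Y(X_i)$. Write $X_j=\varepsilon_jV_j$ with independent random signs $\varepsilon_j$, and condition on the $V_j$. Then $Y(X_i)$ depends only on the signs of points in two slabs of width about $n^{-1/6}$. This already gives Theorem 2.2(1).

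For Theorem 2.1 we study how the mean of $T$ responds to small biases in the signs. There are three steps.

First, a bias matters only through the imbalance it creates between the two ends of a shortest half. By comparison with a translation of the sample, a bias that creates little imbalance has little effect (Lemmas A.3–A.6).

Second, when $d\ge4$, the imbalance created by any bias is nearly constant over most caps of directions of radius $n^{-1/6}$ (Lemma A.7). It therefore does not matter which direction attains the supremum. This is where the dimension enters.

Third, these estimates hold even when the signs are already strongly biased. They consequently control every degree of the Walsh expansion of $T$, and only the first degree survives. The use of gradients under noise to control such an expansion is standard; see O'Donnell (2014) and Chatterjee (2014).

## 3. Covariance and efficiency

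The first term of (2.2) is the one that would appear if the depth function were known. The second accounts for estimating it. When the projections are centered at their medians, the corresponding term is a constant multiple of $z/\|z\|$; see Theorem 3.1 and Lemma 3.2 of Zuo, Cui and He (2004). For the shortest half it vanishes on $\|z\|\le q$ and is $O(\|z\|^{-2})$ at infinity. Thus, for $d\ge4$, $K$ is bounded if $W(0)=0$, and it redescends to zero if also $W'(0)=0$.

At the normal model, $|p'(q)|=qp(q)$ and $R^2\sim\chi^2_d$. For $d\ge4$, the asymptotic efficiency relative to the sample mean is therefore

$$\mathrm{ARE}=\frac{d\,c_1^2}{E\{R\,w(R/q)+c_2\,\pi_d(q/R)/(p(q)R^2)\}^2}.\tag{3.1}$$

EXAMPLE 3.1. The weight function of Zuo, Cui and He (2004) has the form $W(r)=W_0(r/C_d)$. Here $C_d$ is the population median of the depth, and $W_0$ is a fixed function with a Lipschitz derivative that equals $1$ on $[1,\infty)$. At the normal model, $R/\sqrt d\to1$ in probability as $d\to\infty$, and hence $w(R/q)\to1$ in probability. Moreover, $|c_2|\le\sup_r r|W_0'(r)|$, $\sup\pi_d=O(\sqrt d)$ and $ER^{-4}=O(d^{-2})$. It follows that (3.1) tends to $1$ as $d\to\infty$, although the location estimator used in each projection has efficiency zero.

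## 4. Concluding remarks

A $\sqrt n$-consistent univariate location estimator is not necessary for $\sqrt n$-asymptotic normality of the Stahel–Donoho estimator. Under (A1) and (A2), the shortest half suffices from dimension four on.

We have not decided whether the rate is $\sqrt n$ for $d=3$, and the bounds in Theorem 2.2(1) are not claimed to be sharp. Heuristically, the estimator combines about $n^{(d-1)/6}$ nearly independent extreme errors of size $n^{-1/3}$. Up to logarithms, this suggests the rate $n^{5/12}$ in the plane and places $d=3$ on the boundary. Our remainder bounds decrease slowly, so they give no guidance on the sample size needed for the normal approximation.

## APPENDIX

By equivariance, take $\theta=0$ and $\Sigma_0=I$. Let $F$ be the law with density $f$, and put $\lambda=-\nabla\log f$ and $c_0=2|p'(q)|$. By (A1), $\lambda$ is odd and $\|\lambda(x)\|\le C\|x\|$. Also, $f$ and its marginal densities decay exponentially together with their first two derivatives. By (A2), $g$ is odd, bounded and Lipschitz, and it vanishes on a ball $\|x\|\le r_0$ with $r_0>0$.

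Throughout, $n$ is large, $C$ is a generic constant and

$$\ell=\log^2n,\quad \eta=\ell n^{-1/3},\quad \delta=\ell^3\sqrt\eta,\quad s_0=n^{-0.42},\quad \tau=n^{-0.855},\quad \rho=n^{-1/16}.$$

We write $A\lesssim B$ for $A\le C\ell^CB$. The following relations are used repeatedly:

$$s_0^2n\delta\lesssim n^{-1/150},\qquad \sqrt{s_0\eta/n}+s_0n^{-7/16}\lesssim n^{-0.002}\tau,\qquad \frac{\tau}{s_0^2}=n^{-0.015},\qquad \frac{\eta}{s_0}\lesssim n^{0.087}.\tag{A.1}$$

An event is *negligible* if its probability is $O(n^{-k})$ for every $k$. Such events are discarded when we compute moments of polynomially bounded quantities.

Let $\mathcal A$ consist of the Boolean combinations of at most twenty sets $\{x:Q(x,\lambda(x))\ge0\}$, where $Q$ is a polynomial of degree at most two. This is a Vapnik–Chervonenkis class. Call a sample *regular* if all its points have norm at most $\ell$ and its empirical measure satisfies

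$$|F_n(A)-F(A)|\le\sqrt{\ell F(A)/n}+\ell/n\qquad\text{for all }A\in\mathcal A.\tag{A.2}$$

We use the relative deviation inequalities [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1]. They state that each of $\sup_{\mathcal A}(F-F_n)/\sqrt F$ and $\sup_{\mathcal A}(F_n-F)/\sqrt{F_n}$ exceeds $t$ with probability at most $4S_{\mathcal A}(2n)e^{-nt^2/4}$, where the shatter coefficient $S_{\mathcal A}(2n)$ is polynomial in $n$. Hence a sample from $F$ is regular outside a negligible event.

Call a sample *centered* if all its points have norm at most $2\ell$ and every shortest half $[b-\sigma,b+\sigma]$, in every direction, has $|b|\le\eta$ and $|\sigma-q|\le\eta$.

**LEMMA A.1.** *A regular sample is centered, and so is its translate by any vector of norm at most $3s_0$. For a centered sample and $\|x\|\le2\ell$, we have $|Y(x)|\le C\ell\eta$. If also $\|x\|\ge r_0$, then $O_n(x)$ is the supremum of $(u'x-\mu_n(u))/\sigma_n(u)$ over the unit vectors $u$ within $\ell\sqrt\eta$ of $x/\|x\|$.*

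PROOF. Fix $u$. Let $N(b,t)$ be the fraction of projected points in $[b-t,b+t]$, and let $P(b,t)$ be its population version. By (A.2), a hyperplane contains at most $\ell$ points of a regular sample. So a shortest half $[b-\sigma,b+\sigma]$ satisfies

$$N(b,\sigma)\ge h/n,\qquad \sup_{b^*}N(b^*,\sigma)\le(h+2\ell)/n.\tag{A.3}$$

Since $P(b,t)$ decreases strictly in $|b|$, (A.2) and (A.3) give $|\sigma-q|\le C\sqrt{\ell/n}$ and $b=o(1)$. Now apply (A.2) to the two slabs by which $[b-\sigma,b+\sigma]$ and $[-\sigma,\sigma]$ differ. Because $p'(q)<0$,

$$b^2\le C\{P(0,\sigma)-P(b,\sigma)\}\le C\sqrt{\ell|b|/n}+C\ell/n.$$

Thus $|b|\le C(\ell/n)^{1/3}$, which proves the first assertion.

The absolute value in the definition of $O_n$ can be dropped, since $\mu_n$ is odd and $\sigma_n$ is even. For a centered sample, $(u'x-\mu_n(u))/\sigma_n(u)$ is within $C\ell\eta$ of $u'x/q$ for all $u$. This gives the other assertions. $\square$

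Write $X_j=\varepsilon_jV_j$, where $V=(V_1,\dots,V_n)$ is a sample from $F$ and $\varepsilon$ is an independent vector of uniform signs. Given $V$, call $\varepsilon$ regular or centered if the sample $(\varepsilon_jV_j)$ is. Put $e_i=V_i/\|V_i\|$, $J_0=[q-2\eta,q+2\eta]$ and

$$\mathcal U_i=\{u:\|u\|=1,\ \|u-e_i\|\le\ell\sqrt\eta\},\qquad B_i=\{j\ne i:\big||e_i'V_j|-q\big|\le\delta\}.$$

Suppose that $V$ is regular and $\|V_i\|\ge r_0$. If $u\in\mathcal U_i$ and $j\notin B_i\cup\{i\}$, then $|u'V_j|\notin J_0$. Hence $\varepsilon_j$ does not affect $N(b,t)$ for $|b|\le\eta$ and $|t-q|\le\eta$. By Lemma A.1, two centered sign vectors that agree on $B_i\cup\{i\}$ give the same value of $\varepsilon_iY(X_i)$.

Define $G_i(\varepsilon)$ to be this value if some centered vector agrees with $\varepsilon$ on $B_i\cup\{i\}$, and to be $0$ otherwise. If $V$ is not regular or $\|V_i\|<r_0$, put $G_i=0$; these trivial cases are not mentioned again. Then $G_i$ is odd in $\varepsilon$, depends only on the coordinates in $B_i\cup\{i\}$, and satisfies $|G_i|\lesssim\eta$. By (A.2), $|B_i|\lesssim n\delta$.

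For an odd function $\psi$ that vanishes on $\|x\|\le r_0$, let

$$T_\psi=\frac1n\sum_i\psi(V_i)G_i.$$

This equals $n^{-1}\sum_i\psi(X_i)Y(X_i)$ when $V$ is regular and $\varepsilon$ is centered. Since $w'$ is Lipschitz, outside a negligible event we have

$$\Big\|\frac1n\sum_iX_iw(O_n(X_i))-S_n\Big\|\lesssim\eta^2,\qquad S_n=\frac1n\sum_iX_iw(\|X_i\|/q)+T_g.\tag{A.4}$$

Also, $n^{-1}\sum_i w(O_n(X_i))\to c_1$ in probability.

Every function $H$ of the signs has an orthogonal Walsh expansion $H=\sum_S\hat H(S)\prod_{j\in S}\varepsilon_j$. Suppose that, given $V$, each $H_i$ has mean zero and depends only on the coordinates in $B_i\cup\{i\}$. Suppose also that every index lies in at most $n\delta_*$ of these sets. Then, for each $S$, at most $n\delta_*$ of the coefficients $\hat H_i(S)$ are nonzero. The Cauchy–Schwarz inequality gives

$$E\Big\{\Big(\frac1n\sum_iH_i\Big)^2\,\Big|\,V\Big\}\le\frac{\delta_*}n\sum_iE(H_i^2\mid V).\tag{A.5}$$

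For a uniform unit vector $e$ and any $y$, the form of $\pi_d$ shows that $P(||e'y|-q|\le\delta)$ is at most $C\delta$ if $d\ge3$ and at most $C\sqrt\delta$ if $d=2$. By (A.2), we may therefore take $\delta_*\lesssim\delta$ for $d\ge3$ and $\delta_*\lesssim\sqrt\delta$ for $d=2$.

PROOF OF THEOREM 2.2(1). The $G_i$ are odd, so (A.5) gives $E\|T_g\|^2\lesssim\eta^2\delta_*$. This is $\lesssim n^{-3/4}$ for $d=2$ and $\lesssim n^{-5/6}$ for $d=3$. Now use (A.4). $\square$

The remaining proofs require six more lemmas. For $m\in[-1,1]^n$, let $P_m$ be the law of independent signs with means $m_j$, and let $E_m$ denote expectation under it with $V$ fixed. We write $G_i(m)=E_mG_i$ and $T_\psi(m)=E_mT_\psi$. These are multilinear polynomials in $m$. If all $|m_j|<1$, then

$$\frac{dP_{m+a}}{dP_m}=\prod_j(1+x_j),\qquad x_j=\frac{a_j(\varepsilon_j-m_j)}{1-m_j^2},\qquad E_mx_j=0,\qquad E_mx_j^2=\frac{a_j^2}{1-m_j^2}.\tag{A.6}$$

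From now on, $\zeta$ is a further independent vector of uniform signs, and

$$1/n\le\vartheta\le1,\qquad m=(1-\vartheta)\zeta,\qquad s_\vartheta=s_0\sqrt\vartheta.$$

All bounds are uniform in $\vartheta$. Note that $1-m_j^2\ge\vartheta$. If $\varepsilon$ has law $P_m$ given $(V,\zeta)$, then it is uniform given $V$.

**LEMMA A.2.** *There are an integer $r$ and constants $b_0,\dots,b_r$, with $\sum_l b_l=0$ and $\sum_l b_ll/r=1$, such that*

$$\Big|s_\vartheta\,a\cdot\nabla G_i(m)-\sum_{l=0}^rb_l\,G_i(m+ls_\vartheta a/r)\Big|\le n^{-2}$$

*whenever $\sum_{j\in B_i\cup\{i\}}a_j^2\lesssim n\delta$.*

PROOF. We may assume that $a$ vanishes outside $B_i\cup\{i\}$. By (A.6), orthogonality and the Cauchy–Schwarz inequality, the coefficient of $t^k$ in $G_i(m+ts_\vartheta a)$ is bounded in absolute value by $\max|G_i|\,(s_0\|a\|)^k$. By (A.1) this is at most $n^{-k/400}$. Take $r=1000$, and choose the $b_l$ so that $Q'(0)=\sum_l b_lQ(l/r)$ for all polynomials $Q$ of degree at most $r$. $\square$

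Translations can be imitated by biasing the signs. Suppose that, given $V_j$, the sign $\varepsilon_j$ has mean $v'\lambda(V_j)$, truncated to $[-1,1]$. Then $X_j$ has density $f(1+v'\lambda)$, with the same truncation. The square roots of this density and of $f(\cdot-v)$ both equal $\sqrt f(1+v'\lambda/2)+O(\|v\|^2)$ in $L^2$. By subadditivity of the squared Hellinger distance,

$$d_{TV}\big(\text{biased sample},\ \text{sample from }f(\cdot-v)\big)\le C\sqrt n\,\|v\|^2.\tag{A.7}$$

The truncation is inactive when $V$ is regular and $\|v\|\le3s_0$.

Let $a^i\in\mathbb R^n$ have coordinates $a^i_j=e_i'\lambda(V_j)I(j\in B_i)$. For regular $V$, we have $|a^i_j|\le M:=C\ell$.

**LEMMA A.3.** *Let $\phi$ be a fixed bounded, even, Lipschitz function. Uniformly in $|s|\le3s_0$,*

$$E\{\phi(V_i)G_i(sa^i)\}=-\frac sq\,E\{\phi(V_i)I(\|V_i\|\ge r_0)\}+o(s_0).$$

PROOF. Keep $\varepsilon_i$ uniform and bias all the other signs as in (A.7), with $v=se_i$. The conditional mean of $G_i$ given $V$ is then $G_i(sa^i)$. At a cost $\lesssim\eta\sqrt n\,s_0^2=o(s_0)$, we may suppose that, given $(V_i,\varepsilon_i)$, the other observations are a sample from $f(\cdot-se_i)$.

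Subtract $se_i$ from all $n$ observations, and mark the resulting quantities with a tilde. On $\{\|V_i\|\ge r_0\}$, we have $\tilde X_i=\varepsilon_i(\|V_i\|-\varepsilon_is)e_i$. Translation invariance of outlyingness gives

$$\varepsilon_iY(X_i)=\varepsilon_i\tilde Y(\tilde X_i)-s/q.$$

For either value of $\varepsilon_i$, the law of $\tilde X_i$, weighted by $\phi(V_i)I(\|V_i\|\ge r_0)$, is within $O(s_0)$ in total variation of $\phi(x)I(\|x\|\ge r_0)f(x)\,dx$. The other $\tilde X_j$ form an independent sample from $F$. Hence, on $\{\|V_i\|\ge r_0\}$ and outside an event of probability $O(s_0)$, the new sample is regular and the original one is centered. The contributions of $\varepsilon_i\tilde Y(\tilde X_i)$ from $\varepsilon_i=1$ and $\varepsilon_i=-1$ cancel, with a total error $\lesssim\eta s_0$. $\square$

Put $k_{u,J}(y)=\operatorname{sign}(u'y)I(|u'y|\in J)$. For a fixed $i$, define the imbalance of $a\in\mathbb R^n$ by

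$$\Psi_a(u,J)=\frac1n\sum_{j\in B_i}a_jk_{u,J}(V_j).$$

Inequalities involving $(u,J)$ are understood to hold for all $u\in\mathcal U_i$ and all intervals $J\subset J_0$. There are only polynomially many distinct vectors $(k_{u,J}(V_j))_j$, so exponential inequalities for the signs hold uniformly in $(u,J)$.

By spherical symmetry, $\int e_i'\lambda\,k_{u,J}\,dF=-2(e_i'u)\int_Jp'$. Applying (A.2) to the level sets of the integrand, we obtain

$$\big|\Psi_{a^i}(u,J)-c_0|J|\big|\lesssim\eta^2+\sqrt{\eta/n}\lesssim n^{-2/3}.\tag{A.8}$$

**LEMMA A.4.** *Let $\varepsilon$ and $\tilde\varepsilon$ be regular and agree outside $B_i$, and let $0<\nu\le\ell s_0$. If*

$$\nu|J|-2\tau\le\Psi_{\tilde\varepsilon-\varepsilon}(u,J)\le\ell s_0|J|+2\tau,$$

*then $G_i(\tilde\varepsilon)\le G_i(\varepsilon)+C\tau/\nu$.*

PROOF. Fix $u\in\mathcal U_i$. Let $[b-\sigma,b+\sigma]$ and $[\tilde b-\tilde\sigma,\tilde b+\tilde\sigma]$ be any shortest halves of the two samples. Let $N$ and $\tilde N$ be their counting functions, and put $H=\tilde N-N$. For $|x|\le\eta$ and $|t-q|\le\eta$,

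$$H(x,t)=\tfrac12\operatorname{sign}(x)\,\Psi_{\tilde\varepsilon-\varepsilon}\big(u,(t-|x|,t+|x|]\big).$$

It follows that $|H|\lesssim s_0\eta$ and that, if $b>\tilde b$,

$$H(b,\tilde\sigma)-H(\tilde b,\tilde\sigma)\ge\nu(b-\tilde b)-2\tau.\tag{A.9}$$

If $\tilde\sigma<\sigma$, then (A.3) and the bound on $H$ give $N(\tilde b,\sigma)-N(\tilde b,\tilde\sigma)\lesssim s_0\eta$. By (A.2), $\sigma-\tilde\sigma\lesssim s_0\eta$. Interchanging the samples, we conclude that $|\sigma-\tilde\sigma|\lesssim s_0\eta$.

By (A.3) for both samples, the left side of (A.9) is at most

$$4\ell/n+\{N(b,\sigma)-N(b,\tilde\sigma)\}-\{N(\tilde b,\sigma)-N(\tilde b,\tilde\sigma)\}.$$

The population versions of the two braces differ by at most $C\eta|\sigma-\tilde\sigma|$. By (A.2), each brace differs from its population version by $\lesssim\sqrt{s_0\eta/n}$. So the whole expression is at most $\tau$, and $\tilde b\ge b-3\tau/\nu$. Thus $\tilde\mu_n(u)\ge\mu_n(u)-3\tau/\nu$ on $\mathcal U_i$.

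Finally, Lemma A.1 gives

$$\varepsilon_iO_n(X_i)=\varepsilon_i\sup_{u\in\mathcal U_i}\frac{u'V_i-\varepsilon_i\mu_n(u)}{\sigma_n(u)}.$$

For either value of $\varepsilon_i$, this is nonincreasing and $C$-Lipschitz in $\mu_n$, and it is $C\ell$-Lipschitz in $\sigma_n$. The change in $\sigma_n$ contributes $\lesssim s_0\eta$, which is smaller than $\tau/\nu$ by a power of $n$. $\square$

For regular $\varepsilon$, let $D_\alpha(\varepsilon)$ be the maximum of $|G_i(\tilde\varepsilon)-G_i(\varepsilon)|$ over all regular $\tilde\varepsilon$ that agree with $\varepsilon$ outside $B_i$ and satisfy

$$|\Psi_{\tilde\varepsilon-\varepsilon}(u,J)|\le\alpha|J|+\tau.\tag{A.10}$$

For other $\varepsilon$, put $D_\alpha(\varepsilon)=0$.

**LEMMA A.5.** *If $1/n\le\alpha\le s_0/\ell$, then $E(E_mD_\alpha)^2\lesssim\tau+\alpha^2\eta/s_\vartheta$.*

PROOF. Given $(V,\zeta)$, draw $\varepsilon$ from $P_m$. For $j\in B_i$, take independent uniform variables $U_j$ on $[0,1]$ and independent signs $\xi_j$ with means $a^i_j/M$. Obtain $\varepsilon^s$ from $\varepsilon$ by replacing $\varepsilon_j$ with $\operatorname{sign}(s)\xi_j$ whenever $j\in B_i$ and $U_j\le M|s|$. Given $V$ alone, $\varepsilon^s$ has law $P_{sa^i}$.

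Fix $\nu\in[2\alpha/c_0,s_0]$, put $k_0=\lfloor s_0/\nu\rfloor$, and consider the grid $\{k\nu:|k|\le k_0+1\}\cup\{\pm3s_0\}$. By (A.1) and (A.6), the density $dP_{sa^i}/dP_0$ has second moment at most $2$ at each grid point. Hence all the $\varepsilon^s$ on the grid are regular outside a negligible event. By Bernstein's inequality, (A.1) and (A.8), we may also assume that

$$\big|\Psi_{\varepsilon^t-\varepsilon^s}(u,J)-c_0(t-s)|J|\big|\le\tau$$

for all grid points $s<t$. Here the variance of the sum is $\lesssim s_0\eta/n$.

Lemma A.4 now gives, with $\tau_1=C\tau$,

$$G_i(\varepsilon^t)\le G_i(\varepsilon^s)+\tau_1/(t-s).\tag{A.11}$$

For $|k|\le k_0$, the same lemma compares every $\tilde\varepsilon$ admitted in the definition of $D_\alpha(\varepsilon^{k\nu})$ with both $\varepsilon^{(k-1)\nu}$ and $\varepsilon^{(k+1)\nu}$. Therefore

$$D_\alpha(\varepsilon^{k\nu})\le G_i(\varepsilon^{(k-1)\nu})-G_i(\varepsilon^{(k+1)\nu})+2\tau_1/\nu.$$

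The sequence $H_k=\max_{k\le l\le k_0+1}G_i(\varepsilon^{l\nu})$ is nonincreasing. By (A.11), it exceeds $G_i(\varepsilon^{k\nu})$ by at most $\tau_1/\nu$. So $Q_\nu=(D_\alpha-3\tau_1/\nu)_+$ satisfies $Q_\nu(\varepsilon^{k\nu})\le H_{k-1}-H_{k+1}$. Summing, and using (A.11) again,

$$\sum_{|k|\le k_0}Q_\nu(\varepsilon^{k\nu})\le2\{G_i(\varepsilon^{-3s_0})-G_i(\varepsilon^{3s_0})+2\tau_1/s_0\}.\tag{A.12}$$

The right side is $\lesssim\eta$, and its expectation is $O(s_0)$ by Lemma A.3.

We next compare the terms of this sum. For $|s|\le s_\vartheta$, let $\Lambda=\prod(1+x_j)$ be the density of the law of $\varepsilon^s$, given $(V,\zeta)$, with respect to $P_m$. By construction $x_j\ge-Ms_0$, and by (A.6),

$$\sum_jE_mx_j^2\le4M^2s^2|B_i|/\vartheta\lesssim n^{-1/150}.$$

For $x\ge-Ms_0$ we have $(1+x)^{-\ell}\le1-\ell x+2\ell^2x^2$. Hence $E_m\Lambda^{-\ell}\le2$ and $P_m(\Lambda<1/2)\le2^{1-\ell}$. Consequently,

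$$E\{Q_\nu(\varepsilon^s)\mid V,\zeta\}\ge\tfrac12E_mQ_\nu-2^{-\ell}.$$

This applies to at least $s_\vartheta/\nu$ terms of (A.12). Taking conditional expectations gives $E_mQ_\nu\lesssim\eta\nu/s_\vartheta$ outside a negligible event. Taking full expectations with $\vartheta=1$ gives $EQ_\nu\lesssim\nu$, and $EQ_\nu$ does not depend on $\vartheta$. Thus

$$EQ_\nu\lesssim\nu,\qquad E(E_mQ_\nu)^2\lesssim\nu^2\eta/s_\vartheta.$$

Finally, put $\nu_l=2^{l+1}\alpha/c_0$, and let $L\ge0$ be the first index with $\nu_L\ge\sqrt\tau$. Then $L=O(\log n)$, $\nu_L\le s_0$ and

$$D_\alpha\le Q_{\nu_0}+\sum_{l=1}^L\min(Q_{\nu_l},3\tau_1/\nu_l)+3\tau_1/\sqrt\tau.$$

Each term after the first has second moment $\lesssim\tau$. The first satisfies $E(E_mQ_{\nu_0})^2\lesssim\alpha^2\eta/s_\vartheta$. $\square$

Let $\mathcal E_i(\Delta)$ be the supremum of $|a\cdot\nabla G_i(m)|$ over all vectors $a$ supported on $B_i$ that satisfy

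$$\max_ja_j\zeta_j\le1,\qquad \sum_ja_j^2\le n\delta,\qquad \frac1n\sum_j|a_jk_{u,J_0}(V_j)|\le\eta,\qquad |\Psi_a(u,J)|\le\Delta|J|+n^{-7/16}.\tag{A.13}$$

**LEMMA A.6.** *If $\rho\le\Delta\le1/\ell$, then $E\mathcal E_i(\Delta)^2\lesssim(n^{-0.015}+\Delta^2n^{0.087})/\vartheta$.*

PROOF. Outside a negligible event, $P_m(\varepsilon\text{ is not regular})\le n^{-10}$ and, by Hoeffding's inequality, $|\Psi_\zeta|\lesssim n^{-2/3}$. On $B_i$, write $a=(a-\zeta)-(-\zeta)$ and divide both parts by a power of $\ell$. This shows that it suffices to treat vectors that satisfy (A.13) and have $a_j\zeta_j\le0$ for all $j$.

For such a vector and $0\le s\le s_\vartheta$, we have $m+sa\in[-1,1]^n$. Couple $\varepsilon\sim P_m$ and $\tilde\varepsilon\sim P_{m+sa}$, independently over coordinates, so that $P(\varepsilon_j\ne\tilde\varepsilon_j)=s|a_j|/2$. By (A.6), $dP_{m+sa}/dP_m$ has second moment at most $2$. So both sign vectors are regular except with probability $O(n^{-5})$.

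The sum $\Psi_{\tilde\varepsilon-\varepsilon}$ has mean $s\Psi_a$ and variance at most $2s\eta/n$. By Bernstein's inequality and (A.1), it satisfies (A.10) with $\alpha=s_\vartheta\Delta$, except with probability $O(n^{-5})$. These bounds are uniform in $a$ and $s$, and hence

$$|G_i(m+sa)-G_i(m)|\le E_mD_\alpha+n^{-2}.$$

Lemma A.2 yields $\mathcal E_i(\Delta)\lesssim(E_mD_\alpha+n^{-2})/s_\vartheta$. Now apply Lemma A.5 and (A.1). $\square$

Define

$$\chi_i=a^i\cdot\nabla G_i(m),\qquad \bar\chi_i=a^i\cdot\nabla G_i(0)=E(\chi_i\mid V).$$

By (A.8), the vector $a^i$ divided by a power of $\ell$ satisfies (A.13) with $\Delta=1/\ell$. Therefore

$$E\chi_i^2\lesssim n^{0.087}/\vartheta,\qquad E\bar\chi_i^2\lesssim n^{0.087}.\tag{A.14}$$

The last lemma uses the triangular kernel and the averages

$$\kappa_e=\rho^{-2}\int_{q-\rho}^qk_{e,(t,t+\rho]}\,dt,\qquad \beta_i(a)=\frac1n\sum_{j=1}^na_j\kappa_{e_i}(V_j).$$

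From here on, $F_n$ is the empirical measure of $V$.

**LEMMA A.7.** *Let $d\ge4$, let $V$ be regular and let $n^{-1}\sum_j a_j^2\le1$. There are numbers $A_i\ge1$ with $n^{-1}\sum_i A_i^2\lesssim1$ such that, for every $i$,*

$$|a_i|+|\beta_i(a)|\le A_i,\qquad \sum_{j\in B_i}a_j^2\le A_i^2n\delta,\qquad \frac1n\sum_j|a_jk_{u,J_0}(V_j)|\le A_i\eta$$

*and*

$$\big|\Psi_a(u,J)-\beta_i(a)|J|\big|\le A_i(\rho|J|+n^{-7/16}).$$

PROOF. The requirements can be treated separately. The one on $|a_i|$ is immediate. The one on $\sum_{B_i}a_j^2$ holds because each index lies in $\lesssim n\delta$ of the sets $B_i$.

For the others, we bound the largest eigenvalue of a Gram matrix by its largest absolute row sum. For any functions $H_1,\dots,H_n$, this gives

$$\frac1n\sum_i\Big(\frac1n\sum_ja_jH_i(V_j)\Big)^2\le\max_i\frac1n\sum_l|F_n(H_iH_l)|.\tag{A.15}$$

Let $\omega_{il}$ be the sine of the angle between $e_i$ and $e_l$. Since $d\ge4$, (A.2) shows that the fraction of indices $l$ with $\omega_{il}\le t$ is $\lesssim t^3$ for $t\ge\delta$. Hence

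$$\frac1n\#\{l:\omega_{il}\le\delta\}\lesssim\delta^3,\qquad \frac1n\sum_{l:\,\omega_{il}>\delta}\omega_{il}^{-3}\lesssim1.\tag{A.16}$$

If unit vectors $u$ and $v$ form the angle $\alpha$, the density of $(u'X,v'X)$ at $(s,t)$ is

$$\frac1{\sin\alpha}\,f_2\Big(s,\frac{t-s\cos\alpha}{\sin\alpha}\Big),\tag{A.17}$$

where $f_2$ is the bivariate marginal density of $f$. This is $O(1/\sin\alpha)$. For bounded $s$ and $t$, its mixed second derivatives, with one differentiation in $(u,s)$ and one in $(v,t)$, are $O(1/\sin^3\alpha)$. If $\omega_{il}>\delta$, $u\in\mathcal U_i$ and $v\in\mathcal U_l$, then $\sin\alpha\ge\omega_{il}/2$.

Take first $H_i=\kappa_{e_i}$. By (A.2) and (A.17), $|F_n(H_iH_l)|\lesssim1/\omega_{il}$ when $\omega_{il}>\delta$, and it is always $\lesssim1/\rho$. So the right side of (A.15) is $\lesssim1$.

Next take $H_i=|k_{u_i,J_0}|$ with arbitrary $u_i\in\mathcal U_i$, and replace $a_j$ by $|a_j|$. The corresponding bounds are $\eta^2/\omega_{il}$ and $\eta$. So the right side of (A.15) is $\lesssim\eta^2+\eta\delta^3\lesssim\eta^2$.

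For the last requirement, put $\gamma=n^{-3/8}$, so that $\gamma\rho=n^{-7/16}$. Take

$$H_i=k_{u_i,J_i}-|J_i|\kappa_{e_i},$$

with arbitrary $u_i\in\mathcal U_i$ and arbitrary intervals $J_i\subset J_0$ of length at most $\gamma$. We always have $|F_n(H_iH_l)|\lesssim\gamma$.

Suppose that $\omega_{il}>\delta$. Then $F(H_iH_l)$ is $|J_i||J_l|$ times a signed sum of four averages of double differences of (A.17). The increments are $O(\rho)$ in each of $(u,s)$ and $(v,t)$. Thus $|F(H_iH_l)|\le C\gamma^2\rho^2/\omega_{il}^3$. Applying (A.2) to intersections of slabs also gives

$$|(F_n-F)(H_iH_l)|\lesssim\gamma/\sqrt{n\omega_{il}}+1/n.$$

By (A.16), the right side of (A.15) is

$$\lesssim\gamma\delta^3+\gamma^2\rho^2+\gamma n^{-1/2}\lesssim n^{-7/8}.$$

The pairs $(u_i,J_i)$ were arbitrary, and omitting the term $j=i$ from $\Psi_a$ changes it by at most $|a_i|/n$. We may therefore choose the $A_i$ so that $|\Psi_a(u,J)-\beta_i(a)|J||\le A_i\gamma\rho$ whenever $|J|\le\gamma$. A longer interval is a disjoint union of at most $|J|/\gamma+1$ such intervals. $\square$

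PROOF OF THEOREM 2.1. The proof has three steps.

(i) *Only the first Walsh degree contributes.* For an odd scalar function $\psi$ that vanishes on $\|x\|\le r_0$, put

$$z_\psi(y)=\frac1{nc_0}\sum_i\psi(V_i)\chi_i\kappa_{e_i}(y),$$

and define $\bar z_\psi$ in the same way with $\bar\chi_i$ in place of $\chi_i$.

Let $n^{-1}\sum_j a_j^2\le1$ and $a_j\zeta_j\le0$ for all $j$. Consider the restriction of $a-\beta_i(a)a^i/c_0$ to $B_i$. By Lemma A.7 and (A.8), after division by $A_i$ and a power of $\ell$, it satisfies (A.13) with $\Delta=\rho$. Since $|\partial_iG_i|\lesssim\eta$,

$$|a\cdot\nabla G_i(m)-\beta_i(a)\chi_i/c_0|\lesssim A_i\{\mathcal E_i(\rho)+\eta\}.$$

Every vector is a difference of two vectors of no larger norm that satisfy the sign condition. We multiply by $\psi(V_i)/n$, sum over $i$, apply the Cauchy–Schwarz inequality and take the supremum over $a$. The result is

$$\frac1n\sum_j\{n\,\partial_jT_\psi(m)-z_\psi(V_j)\}^2\lesssim\frac1n\sum_i\psi(V_i)^2\{\mathcal E_i(\rho)^2+\eta^2\}.\tag{A.18}$$

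Given $V$, the variable $\chi_i-\bar\chi_i$ has mean zero and depends only on the $\zeta_j$ with $j\in B_i\cup\{i\}$. Since $F_n(\kappa_e^2)\lesssim1/\rho$, (A.5) gives

$$E\big[F_n\{(z_\psi-\bar z_\psi)^2\}\,\big|\,V\big]\lesssim\frac\delta\rho\cdot\frac1n\sum_i\psi(V_i)^2E(\chi_i^2\mid V).\tag{A.19}$$

The bound on $\beta_i(a)$ in Lemma A.7 gives, by duality,

$$F_n(\bar z_\psi^2)\lesssim\frac1n\sum_i\psi(V_i)^2\bar\chi_i^2.\tag{A.20}$$

By summing over orthonormal coordinates, (A.18)–(A.20) extend to $\psi$ with values in a separable Hilbert space.

Let $\sup_x\|\psi(x)\|\le1$. By Lemma A.6, (A.14), (A.18) and (A.19),

$$E\,\frac1n\sum_j\|n\,\partial_jT_\psi(m)-\bar z_\psi(V_j)\|^2\lesssim\frac{n^{-0.015}}\vartheta.$$

By orthogonality in $\zeta$, the left side equals

$$E\,\frac1n\sum_j\|n\hat T_\psi(\{j\})-\bar z_\psi(V_j)\|^2+nE\sum_{|S|\ge2}|S|(1-\vartheta)^{2|S|-2}\|\hat T_\psi(S)\|^2.$$

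Take $\vartheta=1/k$ for $k=2,4,8,\dots$ up to $n$. When $k\le|S|<2k$, the factor $|S|(1-1/k)^{2|S|-2}$ is at least $2^{-8}k$. Dividing by $k$, summing over the $O(\log n)$ values of $k$ and using $\hat T_\psi(\emptyset)=0$, we obtain

$$nE\Big\|T_\psi-\frac1n\sum_j\varepsilon_j\bar z_\psi(V_j)\Big\|^2\lesssim n^{-0.015}.\tag{A.21}$$

Together with (A.14) and (A.20), this also gives

$$E\|T_\psi\|^2\lesssim n^{-0.913}.\tag{A.22}$$

(ii) *The coefficients $\bar\chi_i$ average to $-1/q$.* Let $\phi$ be an even function with values in a separable Hilbert space. Suppose that it vanishes on $\|x\|\le r_0$, is bounded by $1$ and has Lipschitz constant $O(\rho^{-2})$. We claim that

$$E\Big\|\frac1n\sum_i\phi(V_i)\bar\chi_i+\frac1qE\phi(X)\Big\|^2\lesssim n^{-0.073}.\tag{A.23}$$

Let $v$ be a coordinate vector of $\mathbb R^d$. Put $\psi(x)=\phi(x)v'x/\|x\|$, $a_j=v'\lambda(V_j)$ for all $j$, and $b=q^{-1}E\{\psi(X)v'X/\|X\|\}$. Translating a regular sample by $sv$, with $0\le s\le s_0$, changes $n^{-1}\sum_i\psi(X_i)Y(X_i)$ into

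$$\frac1n\sum_i\psi(X_i+sv)\Big\{Y(X_i)-\frac{\|X_i+sv\|-\|X_i\|}q\Big\}.$$

This differs from $T_\psi-(s/q)\,n^{-1}\sum_i\psi(X_i)v'X_i/\|X_i\|$ by $\lesssim s_0\eta\rho^{-2}$. By Jensen's inequality, (A.7) and (A.22),

$$E\|T_\psi(sa)+sb\|^2\lesssim n^{-0.913}+s_0^2\eta^2\rho^{-4}+s_0^2/n+\eta^2\sqrt n\,s_0^2\lesssim n^{-0.913}.$$

Lemma A.2 with $\vartheta=1$ now gives

$$E\|a\cdot\nabla T_\psi(0)+b\|^2\lesssim n^{-0.913}/s_0^2=n^{-0.073}.$$

Sum over the $d$ coordinate vectors $v$. The terms $b$ add up to $E\phi(X)/q$. The derivatives add up to $n^{-1}\sum_i\phi(V_i)\bar\chi_i$, apart from the terms with $j=i$, which contribute $\lesssim\eta$. This proves (A.23).

(iii) *Identification of the limit.* Regard $\phi(x)=g(x)\kappa_{x/\|x\|}(\cdot)$ as a function of $x$ with values in $L^2(F;\mathbb R^d)$. It is even, its norm is $O(\rho^{-1/2})$ and its Lipschitz constant is $O(\rho^{-2})$. Put

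$$K_\rho(y)=-(qc_0)^{-1}E\{g(X)\kappa_{X/\|X\|}(y)\}.$$

After rescaling, (A.23) gives

$$E\int\|\bar z_g-K_\rho\|^2\,dF\lesssim n^{-0.073}/\rho=n^{-0.0105}.$$

The function $\bar z_g-K_\rho$ is a mixture of the kernels $\kappa_e$, and the mixing measure has total variation at most $C(1+n^{-1}\sum_i|\bar\chi_i|)$. By (A.2), $|(F_n-F)(\kappa_e\kappa_u)|\lesssim\rho^{-2}n^{-1/2}$ for all unit vectors $e$ and $u$. Hence (A.14) implies that $E\int\|\bar z_g-K_\rho\|^2dF_n\to0$ as well. Since $K_\rho$ is odd, (A.21) yields

$$T_g=\frac1n\sum_jK_\rho(X_j)+o_p(n^{-1/2}).$$

The variables $\|X\|$ and $X/\|X\|$ are independent, so

$$K_\rho(y)=\frac{2c_2}{c_0}\,\frac{y}{\|y\|^3}\int t\,\pi_d\Big(\frac t{\|y\|}\Big)\frac{(\rho-|t-q|)_+}{\rho^2}\,dt.\tag{A.24}$$

For $d\ge4$ this converges boundedly, as $\rho\to0$, to $K_0(y)=c_1K(y)-y\,w(\|y\|/q)$. Thus $T_g=n^{-1}\sum_j K_0(X_j)+o_p(n^{-1/2})$, and (A.4) gives the representation. The central limit theorem and spherical symmetry give the limiting distribution. $\square$

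PROOF OF THEOREM 2.2(2). Lemmas A.1–A.6 hold for $d=2$. We use them with $\vartheta=1$. Fix a bounded, odd, Lipschitz scalar function $H$, and let $\beta(e)$ be twice the integral of $Hf$ along the line $e'y=q$. This function of $e$ is odd and Lipschitz.

Adding the level sets of $H$ to the class $\mathcal A$, we find that, outside a negligible event, the vector $a=(H(V_j))_j$ satisfies

$$\big|\Psi_a(u,J)-\beta(e_i)|J|\big|\lesssim\delta|J|+n^{-2/3}.$$

By (A.8) and Lemma A.6 with $\Delta=\rho$, it follows that $a\cdot\nabla G_i(0)-\beta(e_i)\bar\chi_i/c_0\to0$ in mean square.

Let $g_1$ be the first coordinate of $g$, and put $\phi(x)=g_1(x)\beta(x/\|x\|)$. Lemmas A.2 and A.3 give $E\{\phi(V_1)\bar\chi_1\}\to-E\phi(X)/q$. By exchangeability,

$$E\Big\{T_{g_1}\sum_jH(X_j)\Big\}=E\{g_1(V_1)\,a\cdot\nabla G_1(0)\}\longrightarrow-\frac{E\phi(X)}{qc_0}=E\{K_0^{(1)}(X)H(X)\},$$

where the superscript denotes the first coordinate. The last equality holds because $\int H\kappa_e\,dF\to\beta(e)$ boundedly and, by (A.24), $K_\rho\to K_0$ in $L^1(F)$.

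With $S_n$ as in (A.4), the Cauchy–Schwarz inequality now gives

$$\liminf_n\,nE\|S_n\|^2\ge\frac{c_1^2\,[E\{K^{(1)}(X)H(X)\}]^2}{EH(X)^2}.$$

The function $K^{(1)}$ is odd and integrable. When $c_2\ne0$ it is not square integrable, because $\pi_2(q/r)^2$ has order $1/(r-q)$ as $r\downarrow q$. The supremum of the right side over $H$ is therefore infinite, and $nE\|S_n\|^2\to\infty$.

By (A.4), outside a negligible event, $(\sup W)\|L_n\|\ge\|S_n\|-C\ell^C\eta^2$. Since $S_n$ has bounded fourth moments and $\ell^C\eta^2=o(n^{-1/2})$, we conclude that $nE\|L_n\|^2\to\infty$. $\square$
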